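\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Risk}{\mathcal R_\alpha}
\newcommand{\Ball}{\mathcal B}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Minimax Complexity of Fitting the Hardest Examples in Federated
Optimization: The Role of Data Retention and Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

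\begin{document}
\maketitle

\begin{abstract}
Consider $m$ workers that minimize smooth convex interpolating losses in $N$
rounds, with $K$ queries per worker and round. For the average loss, a known
near-optimal method discards every sample after one round and never passes a
sample to another worker. We ask what keeping and exchanging samples are worth
when the goal is to fit the hardest examples. The risk is the mean loss on the
worst $\alpha$-fraction of the population. A sample may be kept for $T$ further
rounds and shared among $c$ workers. For $H$-smooth losses with a common zero
within distance $R$, we prove that the minimax risk is, up to logarithmic factors,
\[
 HR^2\min\Bigl\{1,\ \frac1{\kappa N^2}+\frac1{\alpha mKN}\Bigr\},
 \qquad
 \kappa=\max\Bigl\{1,\ \alpha K,\
 \min\bigl\{K,\ N,\ \sqrt{\alpha cKN},\ \alpha cKT\bigr\}\Bigr\},
\]
for all values of the parameters. We also determine the dependence on the
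smoothness of the population loss. For $\alpha=1$, neither $c$ nor $T$ matters.
For $\alpha=1/K$ and $K\ge N$, the communication term is $N^{-2}$ if samples
are discarded, $N^{-5/2}$ if they are kept privately, and $N^{-3}$ if they are
exchanged. The lower bounds hold for all randomized algorithms, even those that
store and broadcast every loss value and gradient they have seen.
\end{abstract}

\section{Introduction}

A model interpolates when one parameter vector fits every example. Novoselov,
Dorn, Dvinskikh and Gasnikov \cite{ndd} recently studied this regime under
intermittent communication. With $m$ workers, $N$ rounds and $K$ queries per
worker and round, and with repeated access to $H$-smooth convex sample losses,
they showed that the best achievable average loss is
\begin{equation}\label{eq:mean}
 HR^2\Bigl(\frac1{KN^2}+\frac1{mKN}\Bigr)
\end{equation}
up to logarithmic factors. Their oracle is generous: the samples form a common
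pool, and any worker may query any sample in any round. Their algorithm needs
little of this freedom. It queries each sample on one worker during one round.

The unused freedom is of two kinds, and a federated system may forbid either.
Data may have to be deleted after some time, and data may not be allowed to
leave an institution. By \eqref{eq:mean}, both rules cost nothing, up to
logarithms, for the average loss. But a small average loss is less than
interpolation offers. Since every example can be fitted, one may want a small
loss on the hardest examples too. The usual practice is then to mine hard
examples and train on them again \cite{ohem}. This leads to our question:
\begin{quote}
\emph{How fast can a federation fit its hardest examples, and how does the
answer depend on how long an example may be kept and on how many workers may
see it?}
\end{quote}
We measure the fit by the mean loss on the worst $\alpha$-fraction of the
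population, also called the conditional value at risk or superquantile
\cite{ru}. Workers are grouped into silos of size $c$. A sample stays in its
silo and expires $T$ rounds after its first use. Three cases are of particular
interest.
\begin{itemize}
\item \emph{No retention} ($T=0$): a sample can be reused only within a round,
 as in the algorithm of \cite{ndd}.
\item \emph{Private replay} ($c=1$, $T=\infty$): every worker keeps its own
 samples.
\item \emph{Exchange} ($c=m$, $T\ge1$): a sample found by one worker can be used
 by any other. For $T=\infty$ this is the infinite pool of \cite{ndd}.
\end{itemize}
Table~\ref{tab} shows the rates in these cases.

\subsection{Contributions}

\begin{itemize}
\item \emph{Minimax rate} (Section~\ref{sec:main}). We determine the minimax
 tail risk up to logarithmic factors for all $\alpha,c,T,m,K,N$ and all
 smoothness constants.
\item \emph{Three regimes} (Section~\ref{sec:regimes}). The three cases above
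 have the same rate for the average loss and polynomially different rates for
 the tail. We also identify the retention time beyond which storage stops
 helping.
\item \emph{Techniques} (Appendices~\ref{app:lower} and~\ref{app:mining}). The
 lower bound uses a chain in which the hard examples change over time, so that
 stored examples become obsolete. The upper bound shows that this is the only
 additional obstacle. Its main tool is a bound on how much of the currently
 hard population an outdated selection of examples can miss.
\end{itemize}

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.4}
\caption{The minimax risk for $L=H$ is
$HR^2\min\{1,\frac1{\kappa N^2}+\frac1{\alpha mKN}\}$ up to logarithmic
factors. The fourth column gives $1/(\kappa N^2)$ for $\alpha=1/K$ and $K\ge N$.}
\label{tab}
\begin{tabular}{@{}llccl@{}}
\toprule
Risk & Access & $\kappa$ & $\alpha=1/K$ & Reference\\
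\midrule
Average ($\alpha=1$) & any of the three & $K$ & --- & \cite{ndd}\\
\midrule
Tail & no retention & $\max\{1,\alpha K\}$ & $N^{-2}$
 & Corollary~\ref{cor:three}\\
Tail & private replay & $\max\{1,\alpha K,\min\{K,\sqrt{\alpha KN}\}\}$
 & $N^{-5/2}$ & Corollary~\ref{cor:three}\\
Tail & exchange & $\max\{\alpha K,\min\{K,N\}\}$ & $N^{-3}$
 & Corollary~\ref{cor:three}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

\paragraph{Intermittent communication.}
The model was formalized in \cite{graph}. Its minimax rate was found in
\cite{wbss} for bounded variance and in \cite{ndd} for interpolating losses with
sample reuse. These results concern the average loss. We use the upper bound of
\cite{ndd} as one branch of our algorithm.

\paragraph{Tail risks in learning.}
Stochastic methods for the maximal loss and for the superquantile are studied in
\cite{ssw,levy,kl}. In federated learning, the maximum or the tail is usually
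taken over heterogeneous clients \cite{mohri,pillutla,guo}. Lan and Zhang
\cite{lz} determined the communication complexity when every worker holds one
fixed loss; for smooth losses the rate is $N^{-2}$. In our setting the workers
sample from one distribution and must first find the hard examples. Distributed
boosting exchanges hard examples \cite{balcan,daume}, with the amount of
transmitted data as its cost. We know of no earlier minimax rate that depends on
the retention time or on the silo size.

\paragraph{Ball acceleration.}
The closest algorithms are those of Carmon, Jambulapati, Jin and Sidford
\cite{inside,ballgame} for the maximum of finitely many losses on one machine;
see \cite{ch} for other robust objectives. They accelerate a ball optimization
oracle \cite{ball}. Each oracle call makes a full pass over the data, and the
ball is small enough that this pass predicts every softmax weight up to a
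constant factor. For smooth losses and many examples, about $\epsilon^{-1/3}$
passes are necessary and sufficient \cite{inside,ballgame}. The exponent in our
rate $N^{-3}$ is the counterpart of that result.

We take exponential reweighting and ball acceleration from these papers, and
momentum damping from \cite{damping,ballgame}. Two further steps are needed here.
Our balls are much larger than the region where individual weights are stable,
which is how we reach $N^{-5/2}$ with private replay. We also make no full
passes, which is how we keep the optimal statistical term. The inner solver
combines accelerated variance reduction \cite{svrg,katyusha,mig}, run on one
worker as in \cite{dsvrg}, with gradient sliding \cite{sliding}. Its output is an
accuracy certificate in the spirit of \cite{cert}.

\paragraph{Lower bounds.}
We use the randomly rotated chain with Bernoulli coins and the radial extension
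of \cite{ndd}. Chains whose edges are divided among functions also appear in
\cite{as,inside}. What we add is a dependence among the coins, and a progress
argument that accounts for the age and the owner of each sample.

\section{Setting}

Let $0<L\le H$, $R>0$, $\alpha\in(0,1]$ and $x_0\in\R^d$. Let $m,K,N,c$ be
positive integers with $c$ dividing $m$, and let $T\in\{0,1,\dots,\infty\}$. All
of these are known to the algorithm. Norms are Euclidean, $B(x,r)$ is a closed
ball, and $\Pi$ denotes projection. The letter $C$ stands for numerical
constants that may change from line to line.

\paragraph{Intermittent communication.}
\begin{definition}
An algorithm in $\mathrm{IC}(m,K,N)$ has $m$ workers, each making at most $K$
adaptive queries in each of $N$ rounds. A query may depend on a common random
seed, on all messages from earlier rounds, and on the worker's own earlier
replies. Unrestricted messages are exchanged after each round. The output
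$\widehat x$ is a function of the seed and the messages. All maps are measurable.
\end{definition}

\paragraph{Oracle assumptions.}
\begin{assumption}[Interpolating losses]\label{ass:loss}
The losses $f_\xi:\R^d\to[0,\infty)$, $\xi\sim\mathcal D$, are jointly
measurable and convex, and have $H$-Lipschitz gradients. They all vanish at a
point $x^*\in B(x_0,R)$. The average $F=\E f_\xi$ has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}[Silos and retention]\label{ass:access}
The workers form $m/c$ silos of size $c$. Each silo owns infinitely many labelled
samples, and all samples are independent with law $\mathcal D$. A query $(i,x)$
in round $t$ is \emph{legal} if label $i$ belongs to the worker's silo and this
silo did not query it before round $t-T$. A legal query returns $f_{\xi_i}(x)$
and $\nabla f_{\xi_i}(x)$. Any other query returns a failure symbol.
\end{assumption}

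Only the right to query a sample is restricted. Labels and replies can be stored
forever and sent to everyone. Unlike the oracle of \cite{ndd}, ours also returns
the loss, which the algorithm uses to recognize hard examples.

\paragraph{Minimax risk.}
The tail risk of a point $x$ is
\[
 \Risk(x)=\min_{u\ge0}\Bigl\{u+\frac1\alpha\E\bigl(f_\xi(x)-u\bigr)_+\Bigr\}
 =\int_0^\infty\min\Bigl\{1,\frac{\Prob(f_\xi(x)>u)}\alpha\Bigr\}\,du .
\]
The loss exceeds $\Risk(x)$ on at most an $\alpha$-fraction of the population.
From the first formula,
\begin{equation}\label{eq:cvar}
 F\le\Risk\le\frac F\alpha,
 \qquad
 \Risk(x)\ge\frac1\alpha\E[f_\xi(x)\mathbf 1_A]\quad\text{if }\Prob(A)\le\alpha .
\end{equation}
The minimax risk is $\mathfrak M_d(\alpha,c,T)=\inf\sup\E\,\Risk(\widehat x)$.
The infimum is over $\mathrm{IC}(m,K,N)$ with the oracle of
Assumption~\ref{ass:access}, and the supremum is over instances of
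Assumption~\ref{ass:loss}.

\section{Tail risk: tight minimax rates}\label{sec:main}

Put $L_\alpha=\min\{H,L/\alpha\}$ and
\begin{equation}\label{eq:kappa}
 \kappa_1=\min\bigl\{K,\ N,\ \sqrt{\alpha cKN},\ \alpha cKT\bigr\},
 \qquad
 \kappa=\max\{1,\ \alpha K,\ \kappa_1\}.
\end{equation}

\begin{theorem}[Minimax bounds for the tail risk]\label{thm:main}
Let Assumptions~\ref{ass:loss} and~\ref{ass:access} hold, and let
\[
 \mathsf r(\kappa)=R^2\min\Bigl\{L_\alpha,\
 \frac{\min\{L_\alpha,H/\kappa\}}{N^2}+\frac H{\alpha mKN}\Bigr\}.
\]
For all $d\ge1$,
\[
 \mathfrak M_d(\alpha,c,T)\le C\log^{17}(emKN)\,\mathsf r(\kappa).
\]
For all $d\ge d_0$, where $d_0$ is polynomial in $m,K,N$ and $H/L$,
\[
 \mathfrak M_d(\alpha,c,T)\ge\frac{\mathsf r(\kappa)}{C\log^3(emN)} .
\]
\end{theorem}

We have not optimized the logarithms or the constants. For $\alpha=1$ we have
$\kappa=K$, and the rate is that of \cite[Theorem~5.1]{ndd} with an infinite pool.

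The upper bound is attained by the best of four methods. The first returns
$x_0$. The second applies minibatch acceleration to smoothed maxima of
$\lceil1/\alpha\rceil$ losses and accounts for the entry $1$ in $\kappa$. The
third is the method of \cite{ndd} and accounts for $\alpha K$. The fourth mines
hard examples and accounts for $\kappa_1$. Appendix~\ref{app:lower} contains the
lower bounds, Appendices~\ref{app:fresh} and~\ref{app:mining} contain the upper
bounds, and Appendix~\ref{app:main} combines them. The next two paragraphs are an
informal guide.

\paragraph{The lower bound.}
Cut a hidden chain of length about $N$ into $n$ windows of length about $s=N/n$.
The edges of each window occur in an $\alpha/n$ fraction of the examples. Only an
$\alpha$-fraction of the examples contain any edge, and an unfinished chain
leaves a tail risk of about $HR^2/(nN^2)$. An example that contains a later
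window cannot be recognized until that window is reached, so the search starts
again in every window. A silo has $\min\{s,T\}$ rounds for this search and
expects to find $(\alpha/n)cK\min\{s,T\}$ useful examples. If this number is
small, no worker can cross the window quickly. This happens once $n$ exceeds
$\sqrt{\alpha cKN}$ or $\alpha cKT$.

\paragraph{The upper bound.}
The algorithm has the same shape: about $n$ phases of about $s$ rounds. In a
phase, it minimizes an exponentially reweighted loss over a ball. The silos
screen fresh examples at a reference point and keep the hard ones, and single
workers then take variance-reduced steps on buffers of about $n$ kept examples.
While screening is under way, the weight of an individual example can change by
an exponential factor. However, the weights at any two nearly optimal points of
the ball are close in Hellinger distance (Lemma~\ref{lem:stale}). At the accuracy
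we need, the outdated selection therefore misses only about a $1/n$ share of the
weight. The missed part has small curvature, and one minibatch gradient per
epoch is enough to handle it.

\section{Retention and exchange: three regimes}\label{sec:regimes}

\begin{corollary}[Three access models]\label{cor:three}
Theorem~\ref{thm:main} holds with
\begin{enumerate}
\item $\kappa=\max\{1,\alpha K\}$ if $T=0$;
\item $\kappa=\max\{1,\alpha K,\min\{K,\sqrt{\alpha KN}\}\}$ if $c=1$ and
 $T\ge\sqrt{N/(\alpha K)}$;
\item $\kappa=\max\{\alpha K,\min\{K,N\}\}$ if $c=m$ and $T\ge1$.
\end{enumerate}
In particular, let $L=H$, $\alpha=1/K$, $K\ge N$ and $d\ge d_0$. Up to
logarithmic factors, the three minimax risks are
\[
 HR^2\Bigl(\frac1{N^2}+\frac1{mN}\Bigr),\qquad
 HR^2\Bigl(\frac1{N^{5/2}}+\frac1{mN}\Bigr),\qquad
 HR^2\Bigl(\frac1{N^3}+\frac1{mN}\Bigr).
\]
\end{corollary}

\paragraph{Linear speedup.}
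The level $\alpha=1/K$ means that a worker meets about one hard example per
round. At this level the statistical term dominates after about $m$, $m^{2/3}$
and $m^{1/2}$ rounds, respectively. For the average loss, \eqref{eq:mean} gives
about $m$ rounds in all three models.

\paragraph{How long to keep a sample.}
By \eqref{eq:kappa}, retention beyond $\lceil\sqrt{N/(\alpha cK)}\rceil$ rounds
never improves the rate. For $T\le\sqrt{N/(\alpha cK)}$, the rate depends on $c$
and $T$ only through $cT$. In this range, doubling the silo size is worth as much
as doubling the retention time.

\section{Discussion and Future work}

Under interpolation, deleting samples and keeping them local cost at most
logarithmic factors for the average loss. For the hardest examples they cost
polynomial factors, which Theorem~\ref{thm:main} determines. Sharing loss values
and gradients does not avoid this cost.

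\paragraph{Weaker oracles.}
Our lower bound also covers oracles that return only gradients, but two branches
of the upper bound use loss values. We do not know whether they are necessary.
The question raised in \cite{ndd} about single queries to fresh samples, at
$\alpha=1$, is not settled by our results.

\paragraph{Quantiles.}
The upper bound also controls the $(1-\alpha)$-quantile of the loss. The lower
bound does not transfer directly, since an algorithm can concentrate a large
error on a few examples. The minimax rate for quantiles may be smaller.

\appendix

\section{Lower bounds}\label{app:lower}

\paragraph{Conventions.}
Auxiliary notation is local to each appendix. Here $x_0=0$. We fix an algorithm
and bound its expected risk on a random instance. The same bound then holds for
some fixed instance.

\subsection{Tools}

Put $\bar R=2R+32HR/L$. The following is \cite[Lemma~A.3]{ndd}, with the
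parameters used in Appendix~A.5 of that paper.

\begin{lemma}[Radial extension \cite{ndd}]\label{lem:radial}
There is a fixed $C^1$ function $\Gamma:\R^d\to[0,1]$, equal to one for
$\|x\|\ge\bar R$, with the following property. Let $\varphi\ge0$ be convex with
an $L_\varphi$-Lipschitz gradient, let $\|\nabla\varphi\|\le HR/64$, and let
$\varphi(x^*)=0$ for some $\|x^*\|\le R$. Then
\[
 \mathcal E\varphi(x)=(1-\Gamma(x))\varphi(x)+\frac L{16}(\|x\|-R)_+^2
\]
is convex, has an $(L_\varphi+5L/32)$-Lipschitz gradient, vanishes at $x^*$, and
satisfies $\mathcal E\varphi\ge\varphi$.
\end{lemma}

\subsection{The statistical term}

The next proof is the two-point argument of \cite[Lemma~A.4]{ndd}, applied to
the tail risk.

\begin{lemma}\label{lem:stat}
For all $d\ge1$,
$\mathfrak M_d(\alpha,c,T)\ge\frac{R^2}8\min\{L_\alpha,\frac H{\alpha mKN}\}$.
\end{lemma}

\begin{proof}
Let $p_0=\min\{\alpha,L/H,1/(2mKN)\}$, let $\sigma$ be a uniform sign, and take
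$f_\xi(x)=\frac{\xi H}2(x_1-\sigma R)^2$ with $\xi\sim\mathrm{Bernoulli}(p_0)$.
Assumption~\ref{ass:loss} holds, and \eqref{eq:cvar} gives
$\Risk(x)\ge\frac{p_0H}{2\alpha}(x_1-\sigma R)^2$. The run in which all legal
replies are zero depends only on the seed and uses at most $mKN$ labels. Given
the seed and $\sigma$, it equals the true run with probability at least
$1-mKNp_0\ge1/2$. Its output $X$ is independent of $\sigma$, so
$\E(X_1-\sigma R)^2\ge R^2$. The expected risk is at least $p_0HR^2/(4\alpha)$.
\end{proof}

\subsection{A chain with tied coins}

Fix an integer $s\in[1,N]$ and put
\[
 n=\lceil N/s\rceil,\qquad P=\lceil2\log(4mN^2)\rceil,\qquad q=nsP\le2NP,\qquad
 \bar T=\min\{s-1,T\}.
\]
Let $\pi,p\in(0,1]$ satisfy
\begin{equation}\label{eq:coins}
 \pi p\le\frac LH,\qquad \pi\min\{1,nPp\}\le\alpha,\qquad
 p\le\frac1{4K(1+c\bar T)} .
\end{equation}

\paragraph{The chain.}
Let $a=R/\sqrt q$ and $\eta=a/(4q)$. Let $\psi_0(t)=t^2$ for $0\le t\le a$ and
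$\psi_0(t)=2at-a^2$ for $t>a$, and put $\psi(t)=\psi_0((|t|-\eta)_+)$. Draw a
uniformly random orthonormal frame $v_1,\dots,v_q$ in $\R^d$. With $y_0=a$ and
$y_l=\ip{v_l}x$, define
\[
 \varphi_e(x)=\frac H{256}\sum_{l=1}^qe_l\,\psi(y_{l-1}-y_l),
 \qquad e\in[0,1]^q .
\]
We call the $l$-th term edge $l$. The function $\psi$ is convex, and $\psi'$ is
$2$-Lipschitz and bounded by $2a$. The linear part of
$x\mapsto(y_{l-1}-y_l)_l$ has norm at most $2$. Hence $\varphi_e$ is convex, its
gradient is $(\frac H{32}\max_le_l)$-Lipschitz and bounded by $HR/64$, and it
vanishes at $x^*=a\sum_lv_l$, which has norm $R$.

If $|y_q|\le\eta/2$, then
$\sum_l(|y_{l-1}-y_l|-\eta)_+\ge a-\eta/2-q\eta\ge a/2$. Jensen's inequality for
$\psi_0$ then gives
\begin{equation}\label{eq:lossgap}
 \varphi_{\mathbf 1}(x)\ge\frac H{256}\,q\,\psi_0\Bigl(\frac a{2q}\Bigr)
 =\frac{HR^2}{1024q^2}.
\end{equation}

\paragraph{The instance.}
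Divide the edges into $n$ consecutive \emph{windows} of length $sP$. Two edges
lie in the same \emph{block} if they lie in the same window and are congruent
modulo $P$. A sample $\xi$ consists of a $\mathrm{Bernoulli}(\pi)$ mask and one
$\mathrm{Bernoulli}(p)$ coin for each of the $nP$ blocks, all independent. Let
$e_l(\xi)$ be the product of the mask and the coin of the block containing $l$,
and put $f_\xi=\mathcal E\varphi_{e(\xi)}$.

Since $\mathcal E$ is affine, $F=\mathcal E(\pi p\,\varphi_{\mathbf 1})$. By
Lemma~\ref{lem:radial} and \eqref{eq:coins}, Assumption~\ref{ass:loss} holds.
Moreover $\Prob(e(\xi)\ne0)\le\alpha$, so \eqref{eq:cvar} and
$f_\xi\ge\varphi_{e(\xi)}$ give
\begin{equation}\label{eq:riskchain}
 \Risk(x)\ge\frac{\pi p}\alpha\,\varphi_{\mathbf 1}(x).
\end{equation}

\paragraph{A simulated run.}
Give each worker a \emph{level}, initially $1$. Answer a legal query $(i,x)$ at
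level $j$ with the value and gradient of $\mathcal E\varphi_{e'}$ at $x$, where
$e'$ is $e(\xi_i)$ with the entries after the $j$-th set to zero. If $j\le q$ and
$e_j(\xi_i)=1$, the worker \emph{crosses} edge $j$ and its level becomes $j+1$.
Illegal queries fail as usual. After each round, all levels are raised to their
maximum.

\begin{lemma}[Progress]\label{lem:progress}
With probability at least $3/4$, the final level of the simulated run is at
most $q$.
\end{lemma}

\begin{proof}
Fix the seed, the frame and the masks. Say that a legal query at level $j$
\emph{inspects} the coins of its sample for the blocks that meet
$\{1,\dots,j\}$. The reply and the new level depend on no other coin.

\emph{Recent discoveries are few.} Fix a window $w$, a worker $i$ and a round
$t$. Execute rounds $1,\dots,t-1$, taking the workers in a fixed order within
each round, and then execute round $t$ of worker $i$. Call a query \emph{recent}
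if it is made by the silo of $i$ in rounds $t-\bar T,\dots,t-1$, or by $i$ in
round $t$. Let $Z_{w,i,t}$ count the coins of window $w$ that equal one and are
first inspected by a recent query.

There are at most $K(1+c\bar T)$ recent queries, and each inspects at most $P$
coins of window $w$. At its first inspection, a coin is $\mathrm{Bernoulli}(p)$
given the past. By \eqref{eq:coins},
\[
 \E\exp(Z_{w,i,t})\le\exp\bigl(2pPK(1+c\bar T)\bigr)\le\exp(P/2).
\]
Thus $\Prob(Z_{w,i,t}\ge P)\le\exp(-P/2)$. There are at most $mN^2$ triples, so
with probability at least $3/4$ all these counts are below $P$. Assume this from
now on.

\emph{Each window takes $s$ rounds.} Let $t_w$ be the first round with a query at
a level in window $w$, or $\infty$ if there is none. No coin of window $w$ is
inspected before round $t_w$. Suppose that worker $i$ crosses $P$ edges of window
$w$ in a round $t\le t_w+s-1$. These edges are consecutive, so they lie in
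different blocks. The worker therefore inspects $P$ distinct coins of window $w$
that equal one. They belong to samples of its silo. None was inspected before
round $t_w\ge t-(s-1)$. None was inspected before round $t-T$ either, since the
queries are legal. Hence $Z_{w,i,t}\ge P$, a contradiction.

It follows that at most $s(P-1)$ edges of window $w$ are crossed by the end of
round $t_w+s-1$. Until then no level leaves the window, so $t_{w+1}\ge t_w+s$.
Therefore $t_n+s-1\ge ns\ge N$, and the last edge is never crossed.
\end{proof}

\begin{lemma}[Hidden directions]\label{lem:hidden}
Let $d\ge q+16q(mKN+1)\bar R^2/\eta^2$. With probability at least $3/4$, the
simulated run equals the true run and, if the final level is at most $q$ and
$\|\widehat x\|<\bar R$, then $|\ip{v_q}{\widehat x}|\le\eta/2$.
\end{lemma}

\begin{proof}
We argue as in \cite[Appendix~A.5]{ndd}. Fix the seed, the samples, a query slot
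and $j\le q$. The event that the level at this slot is $j$, and the query on this
event, are determined by $v_1,\dots,v_{j-1}$. To see this, replay the earlier
rounds of all workers and the current round of the querying worker. A reply first
needs $v_j$ when it raises a level above $j$. This can be detected from the label
before the reply is computed, and it implies that the level at the slot exceeds
$j$. The same holds for the output and the final level.

Given $v_1,\dots,v_{j-1}$, each $v_l$ with $l\ge j$ is uniform on the unit sphere
of a space of dimension at least $d-q$. For $\|x\|<\bar R$, Chebyshev's
inequality gives $\Prob(|\ip{v_l}x|>\eta/2)\le4\bar R^2/((d-q)\eta^2)$. Take a
union bound over the $mKN+1$ points and the $q$ directions. With probability at
least $3/4$, every query or output $x$ at level $j$ with $\|x\|<\bar R$ has
$|\ip{v_l}x|\le\eta/2$ for all $l\ge j$.

At such a query, the edges after $j$ have zero value and zero gradient. For
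$\|x\|\ge\bar R$, the reply does not depend on the edges at all. In both cases
the simulated reply is the true one, and the two runs agree by induction.
\end{proof}

\begin{theorem}[Communication term]\label{thm:lower}
For $d\ge d_0$,
\[
 \mathfrak M_d(\alpha,c,T)\ge\frac{R^2\min\{L_\alpha,H/\kappa\}}{2^{16}P^3N^2}.
\]
\end{theorem}

\begin{proof}
Let $d_0$ be the bound in Lemma~\ref{lem:hidden} for $q=2NP$. The events of
Lemmas~\ref{lem:progress} and~\ref{lem:hidden} hold together with probability at
least $1/2$. On them, if $\|\widehat x\|<\bar R$, we apply \eqref{eq:lossgap} and
\eqref{eq:riskchain}. Otherwise every loss at $\widehat x$ exceeds $HR^2$, which
is a stronger bound because $\pi p\le\alpha$. Since $q\le2NP$,
\[
 \E\,\Risk(\widehat x)\ge\frac{\pi pH}\alpha\cdot\frac{R^2}{2^{13}P^2N^2}.
\]

First take $s=1$, $\pi=\alpha$ and $p=\min\{L/(\alpha H),1/(4K)\}$. Then
\eqref{eq:coins} holds and $\pi pH/\alpha\ge\frac14\min\{L/\alpha,H/K\}$.

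Next take any $s$, $\pi=1$ and
$p=\min\{\frac LH,\frac\alpha{nP},\frac1{4K(1+c\bar T)}\}$. Again
\eqref{eq:coins} holds, and $n\le2N/s$ gives
\[
 \frac{\pi pH}\alpha\ge\frac1{8P}\min\Bigl\{\frac L\alpha,\frac H{\kappa(s)}\Bigr\},
 \qquad
 \kappa(s)=\max\Bigl\{\frac Ns,\ \alpha K,\ \alpha cK\min\{s-1,T\}\Bigr\}.
\]
The choices $s=1$, $s=\min\{N,\lceil\sqrt{N/(\alpha cK)}\rceil\}$ and $s=N$ give
$\kappa(s)\le\max\{1,\alpha K,u\}$ with $u=N$, $u=\sqrt{\alpha cKN}$ and
$u=\alpha cKT$, respectively. The first instance covers $u=K$. The best of the
four instances proves the claim, since
$\min\{L/\alpha,H/\kappa\}=\min\{L_\alpha,H/\kappa\}$.
\end{proof}

\section{Upper bounds without stored samples}\label{app:fresh}

We use two known results.

\begin{theorem}[{\cite[Theorem~5.1 and Appendix~C]{ndd}}]\label{thm:ndd}
Under Assumption~\ref{ass:loss}, there is an algorithm in $\mathrm{IC}(m,K,N)$
that queries each sample on one worker during one round and satisfies
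\[
 \E F(\widehat x)\le C\log(eKN)\,R^2
 \Bigl(\frac{\min\{L,H/K\}}{N^2}+\frac H{mKN}\Bigr).
\]
\end{theorem}

\begin{lemma}[{\cite{ws}; in this form \cite[Lemma~C.1]{ndd}}]\label{lem:ws}
Let $q_\zeta\ge0$ be random convex functions with $H'$-Lipschitz gradients and a
common zero in $B(x_0,R)$. There is a method with $t$ iterations, each using the
gradients of $b$ fresh functions at one point, whose output satisfies
$\E\,\E_\zeta q_\zeta(\widehat x)\le36H'R^2/t^2+288H'R^2/(bt)$.
\end{lemma}

\begin{proposition}[Smoothed maxima]\label{prop:fresh}
There is an algorithm in $\mathrm{IC}(m,K,N)$ that queries each sample once and
satisfies
\[
 \E\,\Risk(\widehat x)\le C\log(e/\alpha)\,HR^2
 \Bigl(\frac1{N^2}+\frac1{\alpha mKN}\Bigr).
\]
\end{proposition}

\begin{proof}
Let $k=\lceil1/\alpha\rceil$ and $p=\max\{2,\log k\}$. For independent losses
$f_1,\dots,f_k$, put $q=(\sum_if_i^p)^{1/p}$. This function is convex and
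vanishes at $x^*$. Since $1-(1-u)^k\ge\frac12\min\{1,u/\alpha\}$ on $[0,1]$, the
integral formula for $\Risk$ gives
$\E q(x)\ge\E\max_if_i(x)\ge\frac12\Risk(x)$.

At a zero $x'$ of $q$ we have $0\le q(x)\le\frac{eH}2\|x-x'\|^2$. So $q$ is
differentiable everywhere, and hence $C^1$ by convexity. Restrict it to a line
with unit speed. Almost everywhere on $\{q>0\}$, the bound $(f_i')^2\le2Hf_i$ and
H\"older's inequality give
\[
 q''\le\sum_i\frac{f_i^{p-1}f_i''+(p-1)f_i^{p-2}(f_i')^2}{q^{p-1}}
 \le2pH\sum_i\Bigl(\frac{f_i}q\Bigr)^{p-1}\le2pHk^{1/p}\le6pH .
\]
On the interval where $q=0$ we have $q'=0$. Thus $q'$ is $6pH$-Lipschitz on every
line, and convexity makes $\nabla q$ $6pH$-Lipschitz.

One query to each $f_i$, on any workers, determines $\nabla q(x)$. If $mK\ge k$,
apply Lemma~\ref{lem:ws} with $t=N$ and $b=\lfloor mK/k\rfloor\ge\alpha mK/4$.
Otherwise take $b=1$ and spend $\lceil k/(mK)\rceil\le4/(\alpha mK)$ rounds on
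each iteration. If $\alpha mKN\ge4$, this gives $t\ge\alpha mKN/8$ iterations. If
$\alpha mKN<4$, return $x_0$.
\end{proof}

\section{Upper bound with stored samples}\label{app:mining}

Fix integers $n\ge4$ and $s\ge1$, and an odd integer $J\ge1000\log(ns/\alpha)$.
Put
\begin{equation}\label{eq:param}
\begin{gathered}
 M=H\bigl(1+2\log(1/\alpha)\bigr),\qquad \rho=Rn^{-3/2},\qquad r=\rho/s,\\
 \theta=Mr^2=\frac{MR^2}{n^3s^2},\qquad \varepsilon=\alpha\theta,\qquad
 b=\Bigl\lceil\frac{10^7n^2s^2}\alpha\Bigr\rceil .
\end{gathered}
\end{equation}
These choices give
\begin{equation}\label{eq:batch}
 \frac{n^2M\rho^2}b=\frac{MR^2}{nb}\le10^{-7}\varepsilon .
\end{equation}
We first describe the method sequentially, and assign its queries to workers and
rounds in Appendix~\ref{app:schedule}. A sample is \emph{fresh} if it has not
been queried before. All iterates and estimates below are bounded, so all
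expectations exist and commute with gradients.

\subsection{Reweighted losses}

Define $\phi$ on $[0,\infty)$ by $\phi(0)=0$ and
$\phi'(u)=\min\{1,\alpha e^{u/\theta}\}$. Put
\[
 h_\xi=\phi\circ f_\xi,\qquad w_\xi=\phi'\circ f_\xi,\qquad G=\E h_\xi,\qquad
 D_\xi(x,y)=h_\xi(x)-h_\xi(y)-\ip{\nabla h_\xi(y)}{x-y}.
\]
Each $h_\xi$ is nonnegative and convex and vanishes at $x^*$. One query yields
$h_\xi$, $w_\xi$ and $\nabla h_\xi=w_\xi\nabla f_\xi$ at a point.

\begin{lemma}[Reweighting]\label{lem:weights}\leavevmode
\begin{enumerate}
\item $\Risk\le\theta\log(1/\alpha)+G/\alpha$ and $w_\xi\le\alpha+h_\xi/\theta$.
\item $\nabla h_\xi$ is $M$-Lipschitz on $\R^d$ and $3Mw_\xi(z)$-Lipschitz on
 $B(z,r)$.
\item If $\|y-z\|\le r$, then
 $\|\nabla h_\xi(z)-\nabla h_\xi(y)\|^2\le6Mw_\xi(z)D_\xi(z,y)$.
\item $D_\xi(x,y)\ge\theta\bigl(\sqrt{w_\xi(x)}-\sqrt{w_\xi(y)}\bigr)^2$ for all
 $x,y$.
\end{enumerate}
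\end{lemma}

\begin{proof}
We omit $\xi$ and write $u_0=\theta\log(1/\alpha)$.

\emph{Part 1.} We have $(u-u_0)_+\le\phi(u)$. Also $\phi'=\alpha+\phi/\theta$ on
$[0,u_0]$, and $\phi'$ is constant beyond $u_0$.

\emph{Part 2.} Where $f<u_0$, we have $\|\nabla f\|^2\le2Hu_0\le M\theta$. Hence
$\log w=\log\alpha+\min\{f,u_0\}/\theta$ is $(1/r)$-Lipschitz, and $w\le3w(z)$ on
$B(z,r)$. Along a line with unit speed, the derivative of $w\nabla f$ has norm at
most $wH+w\cdot2Hu_0/\theta=Mw$ almost everywhere. Finally, $w\le1$.

\emph{Part 3.} Let $g=\nabla h(z)-\nabla h(y)$ and $z'=z-g/(3Mw(z))$. By Part~2,
$z'\in B(z,r)$ and $0\le D(z',y)\le D(z,y)-\|g\|^2/(6Mw(z))$.

\emph{Part 4.} Let $u=f(x)$ and $v=f(y)$. Convexity of $f$ gives
$D(x,y)\ge\int_v^u(\phi'(t)-\phi'(v))\,dt$. The function $\sigma=\sqrt{\phi'}$
satisfies $0\le\sigma'\le\sigma/(2\theta)$ almost everywhere, so
\[
 \Bigl|\frac d{dt}\,\theta(\sigma(t)-\sigma(v))^2\Bigr|
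 \le|\sigma(t)-\sigma(v)|\,\sigma(t)\le|\phi'(t)-\phi'(v)| .
\]
Integrate between $v$ and $u$ and use that $\phi'$ is monotone.
\end{proof}

Until the end of Appendix~\ref{app:ballroutine}, fix a ball $\Ball=B(y,\rho)$
with $\|y-x^*\|\le3R$. Let $z^*$ minimize $G$ on $\Ball$, and put
\[
 G_*=G(z^*),\qquad \delta=\frac{G_*+\varepsilon}{8n}.
\]
The algorithm does not know $G_*$ or $\delta$.

\begin{lemma}[Outdated weights]\label{lem:stale}
If $z_0,z\in\Ball$ and $G(z_0),G(z)\le G_*+\Delta$, then
\[
 \E\bigl[w_\xi(z)\,\mathbf 1\{w_\xi(z)>4w_\xi(z_0)\}\bigr]\le16\Delta/\theta .
\]
\end{lemma}

\begin{proof}
Optimality of $z^*$ gives $\E D_\xi(x,z^*)\le G(x)-G_*$ for $x\in\Ball$. Apply
Lemma~\ref{lem:weights}, Part~4, to the pairs $(z,z^*)$ and $(z_0,z^*)$. This
yields $\E(\sqrt{w_\xi(z)}-\sqrt{w_\xi(z_0)})^2\le4\Delta/\theta$. On the event
in the statement, $w_\xi(z)\le4(\sqrt{w_\xi(z)}-\sqrt{w_\xi(z_0)})^2$.
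\end{proof}

\subsection{Certificates}

A \emph{certificate} is a point $\bar x\in\Ball$ together with a randomized rule
that makes at most two queries to a fresh sample $\xi$ and outputs a point
$Y\in\Ball$. Its \emph{cut} and \emph{slope} are
\[
 \ell(u)=\E\bigl[h_\xi(Y)+\ip{\nabla h_\xi(Y)}{u-Y}\bigr],\qquad
 g=\E\nabla h_\xi(Y).
\]
By convexity of each $h_\xi$, the affine function $\ell$ lies below $G$ on all of
$\R^d$. Define
\begin{equation}\label{eq:gap}
 \gap=G(\bar x)-\min_\Ball\ell=G(\bar x)-\ell(y)+\rho\|g\|
 =\E D_\xi(\bar x,Y)+\ip g{\bar x-y}+\rho\|g\| .
\end{equation}
Then $G(\bar x)\le G_*+\gap$ and $\E D_\xi(\bar x,Y)\le\gap$. Since $h_\xi$ is
nonnegative, convex and $M$-smooth, we have $\|\nabla h_\xi\|^2\le2Mh_\xi$ and
$\|\nabla h_\xi(\bar x)-\nabla h_\xi(Y)\|^2\le2MD_\xi(\bar x,Y)$. Therefore
\begin{equation}\label{eq:moment}
 \E\|\nabla h_\xi(Y)\|^2\le8M(G_*+\gap).
\end{equation}

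We use two elementary facts repeatedly.
\begin{itemize}
\item[(M)] If an estimate has mean squared error at most $V$, then the median of
 $J$ independent copies has error at most $2\sqrt V$, except with probability
 $e^{-J/8}$. This follows from the inequalities of Chebyshev and Hoeffding.
\item[(S)] Suppose numbers $a_i\ge0$ have scores with errors at most
 $(a_i+\delta')/10$. Then the number with the smallest score is at most
 $\frac{11}9\min_ia_i+\frac29\delta'\le2\max\{\min_ia_i,\delta'\}$.
\end{itemize}

\begin{lemma}[Scoring]\label{lem:score}
Using $Jb$ fresh samples and four queries to each, one can give a certificate a
score that differs from its gap by at most $(\gap+\delta)/10$, except with
probability $e^{-J/8}$.
\end{lemma}

\begin{proof}
In the last expression of \eqref{eq:gap}, replace $\E D_\xi(\bar x,Y)$ and $g$ by
averages $\widehat D$ and $\widehat g$ over $b$ samples. The error is at most
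$|\widehat D-\E\widehat D|+2\rho\|\widehat g-g\|$. Since
$0\le D_\xi(\bar x,Y)\le2M\rho^2$, the bounds \eqref{eq:moment} and
\eqref{eq:batch} show that the mean squared error is at most
\[
 \frac{68M\rho^2(G_*+\gap)}b\le\frac{68\,\varepsilon(G_*+\gap)}{10^7n^2}
 \le\frac{68\cdot64}{10^7}(\gap+\delta)^2\le\frac{(\gap+\delta)^2}{400}.
\]
Now apply (M).
\end{proof}

\subsection{The local solver}

\begin{algorithm}[H]
\caption{\textsc{Refine}$(z_0,\Delta)$, for $z_0\in\Ball$ and
$\Delta\ge\varepsilon/(8n)$}
\begin{algorithmic}[1]
\State $\tau\gets1/(100s)$, \ $Q\gets32000s$, \ $\chi\gets\Delta/\rho^2$, \
 $I\gets\lceil\theta/\Delta\rceil$, \ $v_0\gets z_0$
\For{$k=0,\dots,Q-1$} \Comment{one epoch}
 \State Query fresh samples $\xi_0,\dots,\xi_{I-1}$ at $z_0$, and keep $\xi_j$
  with probability $w_{\xi_j}(z_0)$ \Comment{screening}
 \State Abort if more than $18n+J$ samples are kept
 \State Call a sample $\xi$ \emph{covered} if $w_\xi(z_k)\le4w_\xi(z_0)$
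 \State $u_0\gets v_k$; below, $p_j$ stands for $(1-\tau)z_k+\tau u_j$
 \State $\widehat g\gets$ mean over $\lceil b/s\rceil$ fresh $\xi$ of
  $\nabla h_\xi(z_k)$ if $\xi$ is covered and $\nabla h_\xi(p_0)$ if not
 \For{$j=0,\dots,I-1$} \Comment{local steps}
  \State $d_j\gets\widehat g+\mathbf 1\{\xi_j\text{ is kept and covered}\}\,
   \bigl(\nabla h_{\xi_j}(p_j)-\nabla h_{\xi_j}(z_k)\bigr)/w_{\xi_j}(z_0)$
  \State $u_{j+1}\gets\Pi_\Ball\bigl(v_k-\frac\tau{\chi(I+j+1)}\sum_{i\le j}d_i\bigr)$
 \EndFor
 \State $z_{k+1}\gets\frac1I\sum_{j=1}^Ip_j$, \ $v_{k+1}\gets u_I$
\EndFor
\end{algorithmic}
\end{algorithm}

Unless it aborts, \textsc{Refine} returns the point
$\bar x=\frac1Q\sum_{k<Q}z_k$ and the following rule. Draw $k<Q$ and $j<I$
uniformly, and query $\xi$ at $z_0$ and $z_k$. Output the point $p_j$ of epoch
$k$ if $\xi$ is covered in that epoch, and its point $p_0$ otherwise. A local
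step makes two queries if its sample was kept, and none otherwise.

\begin{lemma}[Refinement]\label{lem:refine}
Suppose $G(z_0)\le G_*+\Delta$ and $\Delta\ge\delta$. With probability at least
$1/2$, \textsc{Refine} returns a certificate with $\gap\le\Delta/4$.
\end{lemma}

\begin{proof}
We analyze the procedure without the abort and bound the probability of an abort
at the end. The iterates up to $u_j$ do not depend on $\xi_j$ or on whether it is
kept. We may therefore reveal both at step $j$, whenever the screening actually
takes place. Let $\sigma$ be the first $k<Q$ with $G(z_k)>G_*+100\Delta$, or $Q$
if there is none. Note that
\begin{equation}\label{eq:tau}
 M\tau^2=10^{-4}\theta/\rho^2\le10^{-4}\chi I .
\end{equation}

\emph{The two parts.} Fix an epoch $k<\sigma$, and write $z=z_k$ and $v=v_k$.
Split $G=G^{\rm c}+G^{\rm u}$ into the contributions of covered and uncovered
samples, with Bregman divergences $D^{\rm c}$ and $D^{\rm u}$. All points $p_j$
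lie in $\Ball$ and within $2\tau\rho=r/50$ of $z$. By Lemma~\ref{lem:stale},
\begin{equation}\label{eq:unc}
 \E[w_\xi(z)\mathbf 1\{\xi\text{ uncovered}\}]\le1600\Delta/\theta .
\end{equation}
Lemma~\ref{lem:weights}, Part~2, together with \eqref{eq:tau} and \eqref{eq:unc},
gives
\begin{equation}\label{eq:curv}
 D^{\rm c}(p_{j+1},p_j)\le\frac{\chi I}4\|u_{j+1}-u_j\|^2,\qquad
 D^{\rm u}(p_{j+1},p_0)\le\frac\chi4\|u_{j+1}-v\|^2 .
\end{equation}

\emph{The noise.} Put
\[
 \zeta=\widehat g-\nabla G^{\rm c}(z)-\nabla G^{\rm u}(p_0),\qquad
 \zeta_j=d_j-\widehat g-\nabla G^{\rm c}(p_j)+\nabla G^{\rm c}(z).
\]
The vectors $\zeta,\zeta_0,\dots,\zeta_{I-1}$ are martingale differences. By
Lemma~\ref{lem:weights}, Part~3, and the definition of a covered sample, the
conditional second moment of $\zeta_j$ is at most $24MD^{\rm c}(z,p_j)$.

For $\zeta$, Part~2 of the same lemma gives
$\|\nabla h_\xi(p_0)-\nabla h_\xi(z)\|^2\le(3/50)^2M\theta\,w_\xi(z)$. Also
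$G_*+\varepsilon\le8n\Delta$. By \eqref{eq:unc}, each term of $\widehat g$
therefore has second moment at most $4MG(z)+12M\Delta\le444Mn\Delta$. Write
$\E_k$ for the expectation given the earlier epochs. Using \eqref{eq:tau},
\begin{equation}\label{eq:noise}
 \frac{\tau^2}{\chi I}\E_k\|\zeta_j\|^2\le\frac14\E_kD^{\rm c}(z,p_j),\qquad
 \frac{\tau^2}\chi\E_k\|\zeta\|^2\le\frac{ns\theta}b
 \le\frac\varepsilon{10^7ns}\le\frac\Delta Q .
\end{equation}

\emph{One epoch.} The point $u_j$ minimizes on $\Ball$ the
$\chi(I+j)$-strongly convex function
\[
 \Psi_j(u)=\tau\sum_{i<j}\ip{d_i}u+\frac{\chi(I+j)}2\|u-v\|^2 .
\]
Thus $\Psi_j(u_{j+1})\ge\Psi_j(u_j)+\frac{\chi I}2\|u_{j+1}-u_j\|^2$, and
$\Psi_I(u)\ge\Psi_I(u_I)+\chi I\|u-u_I\|^2$ for $u\in\Ball$. Summing from
$\Psi_0(u_0)=0$ gives, for every $u\in\Ball$,
\begin{equation}\label{eq:ftrl}
 \frac1I\sum_{j<I}\Bigl[\tau\ip{d_j}{u_{j+1}-u}+\frac\chi2\|u_{j+1}-v\|^2
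 +\frac{\chi I}2\|u_{j+1}-u_j\|^2\Bigr]\le\chi\|v-u\|^2-\chi\|u_I-u\|^2 .
\end{equation}
Let $\ell_j$ be the tangent of $G^{\rm c}$ at $p_j$ plus the tangent of
$G^{\rm u}$ at $p_0$. Its slope is $d_j-\zeta-\zeta_j$, and
$\ell_j(z)\le G(z)-D^{\rm c}(z,p_j)$. Hence
\begin{align*}
 G(p_{j+1})={}&\ell_j(p_{j+1})+D^{\rm c}(p_{j+1},p_j)+D^{\rm u}(p_{j+1},p_0),\\
 \ell_j(p_{j+1})\le{}&(1-\tau)\bigl(G(z)-D^{\rm c}(z,p_j)\bigr)+\tau\ell_j(u)
 +\tau\ip{d_j-\zeta-\zeta_j}{u_{j+1}-u}.
\end{align*}
Young's inequality gives
\begin{align*}
 -\tau\ip\zeta{u_{j+1}-u}&\le\frac\chi4\|u_{j+1}-v\|^2
  +\frac{\tau^2}\chi\|\zeta\|^2+\tau\ip\zeta{u-v},\\
 -\tau\ip{\zeta_j}{u_{j+1}-u}&\le\frac{\chi I}4\|u_{j+1}-u_j\|^2
  +\frac{\tau^2}{\chi I}\|\zeta_j\|^2+\tau\ip{\zeta_j}{u-u_j}.
\end{align*}
Average over $j$ and use \eqref{eq:curv}, \eqref{eq:ftrl} and convexity of $G$.
With $\bar\ell_k=\frac1I\sum_j\ell_j$, we obtain for all $u\in\Ball$
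simultaneously
\begin{equation}\label{eq:epoch}
 G(z_{k+1})+\chi\|v_{k+1}-u\|^2\le(1-\tau)G(z_k)+\tau\bar\ell_k(u)
 +\chi\|v_k-u\|^2+E_k+\ip{W_k}{u-z^*},
\end{equation}
where $W_k=\tau\zeta+\frac\tau I\sum_j\zeta_j$ and
\[
 E_k=\frac{\tau^2}\chi\|\zeta\|^2+\tau\ip\zeta{z^*-v}
 +\frac1I\sum_{j<I}\Bigl[\frac{\tau^2}{\chi I}\|\zeta_j\|^2
 +\tau\ip{\zeta_j}{z^*-u_j}-(1-\tau)D^{\rm c}(z,p_j)\Bigr].
\]
Martingale differences are orthogonal, so \eqref{eq:noise} implies
\begin{equation}\label{eq:drift}
 \E_kW_k=0,\qquad \E_k\bigl[E_k+\|W_k\|^2/\chi\bigr]\le2\Delta/Q .
\end{equation}

\emph{The iterates stay nearly optimal.} Take $u=z^*$ in \eqref{eq:epoch} and use
$\bar\ell_k(z^*)\le G_*$. The nonnegative quantity
$G(z_k)-G_*+\chi\|v_k-z^*\|^2$ starts at no more than $5\Delta$ and grows by at
most $E_k$ in each epoch $k<\sigma$. Its expectation at time $\sigma$ is at most
$7\Delta$. Hence $\Prob(\sigma<Q)\le0.07$.

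\emph{The gap.} Let
$S=\max_{u\in\Ball}\tau\sum_{k<\sigma}(G(z_k)-\bar\ell_k(u))$ and
$W=\sum_{k<\sigma}W_k$. The choice $u=z^*$ shows that $S\ge0$. Sum
\eqref{eq:epoch} and use $\ip W{u-z^*}\le\|W\|^2/\chi+\Delta$ to get
\[
 S\le6\Delta+\sum_{k<\sigma}E_k+\|W\|^2/\chi .
\]
By \eqref{eq:drift}, $\E S\le8\Delta$, so $\Prob(S>80\Delta)\le0.1$. The cut of
the returned certificate is $\frac1Q\sum_k\bar\ell_k$. If $\sigma=Q$ and
$S\le80\Delta$, its gap is at most $S/(\tau Q)\le\Delta/4$.

\emph{Aborts.} The number of samples kept in an epoch is binomial. By
Lemma~\ref{lem:weights}, Part~1, its mean is
\[
 I\,\E w_\xi(z_0)\le1+\frac{\varepsilon+G(z_0)}\Delta\le8n+2\le10n .
\]
It exceeds $18n+J$ with probability at most $e^{10n(e-1)-18n-J}\le e^{-J}$. Since
$Qe^{-J}\le0.1$, the total probability of failure is below $1/2$.
\end{proof}

\subsection{The ball routine}\label{app:ballroutine}

The routine keeps a list of certificates and scores each one when it is added.
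Initially the list contains the certificate $\bar x=Y=y$. Let
$\Delta_i=2^{-i}MR^2$. For $i=0,1,\dots$, as long as
$\Delta_i\ge\varepsilon/(8n)$, the routine takes the point $z_0$ of the
certificate with the smallest score. It runs \textsc{Refine}$(z_0,\Delta_i)$
independently $J$ times and adds the results to the list. At the end it returns
the certificate with the smallest score. There are at most $J$ stages.

\begin{lemma}[Ball routine]\label{lem:ballroutine}
Except with probability $3J^2e^{-J/8}$, the returned certificate has
$\gap\le2\delta$.
\end{lemma}

\begin{proof}
Outside an event of the stated probability, two things hold. All scores are as
accurate as in Lemma~\ref{lem:score}. In every stage that satisfies the
hypotheses of Lemma~\ref{lem:refine}, at least one run succeeds.

Let $\mu_i$ be the smallest gap in the list before stage $i$. We claim that
$\mu_i\le\max\{\Delta_i/2,\delta\}$. Initially
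$\mu_0=\rho\|\nabla G(y)\|\le3MR\rho\le\Delta_0/2$. If $\Delta_i<2\delta$, then
$\mu_{i+1}\le\mu_i\le\delta$. If $\Delta_i\ge2\delta$, then by (S) the selected
certificate has gap at most $\Delta_i$. Lemma~\ref{lem:refine} applies, and
$\mu_{i+1}\le\Delta_i/4$. This proves the claim. After the last stage the
smallest gap is at most $\delta$, and (S) finishes the proof.
\end{proof}

\subsection{Acceleration with certificates}

Let $\lambda_t=(1-\frac1{100n})^tMR^2$. Since $MR^2\ge64\varepsilon$, there is a
last index $t_*$ with $\lambda_{t_*}\ge50\varepsilon$. We have
$\lambda_{t_*}\le51\varepsilon$ and $t_*\le nJ$.

\begin{algorithm}[H]
\caption{Damped acceleration with certificates}\label{alg:outer}
\begin{algorithmic}[1]
\State $v_0\gets x_0$
\For{$t=0,\dots,t_*-1$}
 \State Run the ball routine with center $y=(1-\frac1n)x_t+\frac1nv_t$ to get a
  certificate $(\bar x,Y)$
 \State Form independent means $\widehat g_0,\dots,\widehat g_J$ of
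  $\nabla h_\xi(Y)$, each over $b$ fresh samples
 \State $\widehat\gamma\gets\frac{n\rho}{\lambda_{t+1}}
  \operatorname{median}(\|\widehat g_1\|,\dots,\|\widehat g_J\|)$, \
  $\beta\gets\frac1{2(1+\widehat\gamma)}$
 \State $x_{t+1}\gets x_t+\beta(\bar x-x_t)$, \
  $v_{t+1}\gets\Pi_{B(x_0,R)}\bigl(v_t-\frac{\beta R^2}{n\lambda_{t+1}}\widehat g_0\bigr)$
\EndFor
\State \Return $x_{t_*}$
\end{algorithmic}
\end{algorithm}

By induction, $\|x_t-x_0\|\le R+n\rho\le2R$ surely. So all centers and the output
lie within $3R$ of $x^*$.

\begin{lemma}\label{lem:outer}
With probability at least $1/2$, $G(x_{t_*})\le680\varepsilon$.
\end{lemma}

\begin{proof}
Consider the potential
\[
 \Phi_t=\Bigl(1-\frac1{4n}\Bigr)\frac{G(x_t)}{\lambda_t}
 +\frac{\|v_t-x^*\|^2}{2R^2},\qquad \Phi_0\le1 .
\]
Fix a step with $\Phi_t\le10$ in which the certificate has $\gap\le2\delta$. Let
$g$ be its slope, and put
\[
 \lambda=\lambda_{t+1},\qquad X=G(x_t)/\lambda\le14,\qquad
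 \gamma=\frac{n\rho\|g\|}\lambda=\frac{R\|g\|}{\sqrt n\,\lambda}.
\]

\emph{Using the certificate.} Since $\ell\le G$ and $G(x^*)=0$, we have
$\ell(y)\le(1-\frac1n)G(x_t)+\frac1n\ip g{v_t-x^*}$. Also
$\gap\le(G(\bar x)+\varepsilon)/(4n)$. Substituting both bounds into
\eqref{eq:gap} gives
\begin{equation}\label{eq:outer}
 \Bigl(1-\frac1{4n}\Bigr)\bigl(G(\bar x)-G(x_t)\bigr)
 \le\frac1n\Bigl[-\frac34G(x_t)+\frac\varepsilon4-\lambda\gamma
 +\ip g{v_t-x^*}\Bigr].
\end{equation}
In particular, $G(\bar x)\le G(x_t)+\varepsilon+3\lambda\gamma$.

\emph{The damping factor.} Let
$\nu=\frac{R^2}{n\lambda^2}\E\|\widehat g_0-g\|^2$, conditionally on the
certificate. By \eqref{eq:moment} and \eqref{eq:batch},
\[
 \nu\le\frac{10^{-6}\varepsilon\,(G(\bar x)+\varepsilon)}{\lambda^2}
 \le\frac\varepsilon{16\lambda}(1+\gamma).
\]
By (M), $|\widehat\gamma-\gamma|\le(1+\gamma)/2$ except with probability
$e^{-J/8}$. Assume that this bound holds. Then
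$\frac1{3(1+\gamma)}\le\beta\le\frac1{1+\gamma}$.

\emph{One step.} The mean $\widehat g_0$ is conditionally independent of $\beta$.
Taking the expectation over $\widehat g_0$,
\[
 \E\frac{\|v_{t+1}-x^*\|^2}{2R^2}\le\frac{\|v_t-x^*\|^2}{2R^2}
 -\frac\beta{n\lambda}\ip g{v_t-x^*}+\frac{\beta^2(\gamma^2+\nu)}{2n}.
\]
By convexity, $G(x_{t+1})-G(x_t)\le\beta(G(\bar x)-G(x_t))$. Replacing
$\lambda_t$ by $\lambda$ increases $\Phi_t$ by at most $X/(100n)$. Combining
these facts with \eqref{eq:outer},
\begin{align*}
 n(\E\Phi_{t+1}-\Phi_t)
 &\le\frac X{100}-\frac{3\beta X}4-\beta\gamma+\frac{\beta\varepsilon}{4\lambda}
  +\frac{\beta^2(\gamma^2+\nu)}2\\
 &\le\frac X{100}-\frac{X+\gamma}{6(1+\gamma)}+\frac\varepsilon{2\lambda}
 \le\frac\varepsilon{2\lambda}.
\end{align*}
The second line uses $\beta\gamma\le1$ and
$(X+\gamma)/(1+\gamma)\ge\min\{X,1\}\ge X/14$.

\emph{Summation.} Freeze the potential when it first exceeds $10$. If the ball
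routine or the median fails before that time, set the potential to zero from then
on. The modified potential has final expectation at most
\[
 1+\sum_{t<t_*}\frac\varepsilon{2n\lambda_{t+1}}
 \le1+\frac{50\varepsilon}{\lambda_{t_*}}\le2 .
\]
It therefore exceeds $10$ with probability at most $1/5$. A failure has
probability at most $4nJ^3e^{-J/8}\le1/4$. In the remaining case
$\Phi_{t_*}\le10$, and so $G(x_{t_*})\le\frac{40}3\cdot51\varepsilon$.
\end{proof}

\subsection{The distributed method}\label{app:schedule}

\begin{proposition}[Mining hard examples]\label{prop:mining}
Suppose that
\begin{equation}\label{eq:resources}
 K\ge120(n+J),\qquad \alpha mK\ge n^2s,\qquad \alpha cK\min\{s,T\}\ge36n .
\end{equation}
There is an algorithm obeying Assumption~\ref{ass:access} that uses at most
$C_1J^5ns$ rounds, where $C_1\ge240$ is a numerical constant, and satisfies
\[
 \E\,\Risk(\widehat x)\le C\log^2(e/\alpha)\,\frac{HR^2}{n^3s^2}.
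\]
\end{proposition}

\begin{proof}
\emph{The risk.} Run Algorithm~\ref{alg:outer} independently $J$ times. Score
each output $x$ by the median of $J$ means of $h_\xi(x)$, each over $nb$ fresh
samples, and return the output with the smallest score. Since
$h_\xi(x)\le\frac92MR^2$, \eqref{eq:batch} shows that each mean has variance at
most $(G(x)+\varepsilon)^2/400$. By Lemma~\ref{lem:outer}, (M) and (S), we have
$G(\widehat x)\le1360\varepsilon$ except with probability
$2^{-J}+Je^{-J/8}\le(ns)^{-3}$. The risk never exceeds $\frac92HR^2$.
Lemma~\ref{lem:weights}, Part~1, now gives
$\E\,\Risk(\widehat x)\le(1365+\log(1/\alpha))\theta$.

\emph{Batches.} Each worker reserves $K'=\lfloor K/3\rfloor\ge K/4$ queries per
round for each of three tasks: batches, screening and local steps. Every sample
other than a screened one belongs to a batch. It needs at most four queries,
which one worker makes within one round. By \eqref{eq:resources}, a batch of size
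$\lceil b/s\rceil$ takes at most $C_2-1$ rounds, for a numerical integer
$C_2\ge37$. A batch of size $b$ takes at most $C_2s$ rounds.

\emph{One call of \textsc{Refine}.} We have $I\le9n/\alpha$. A silo screens $I$
samples in $T'=\lceil I/(cK')\rceil$ rounds, and \eqref{eq:resources} gives
\[
 T'\le\min\{s,T\},\qquad T'\le1+36m/c\le C_2m/c .
\]
After $T'$ initial rounds, give each epoch $C_2$ consecutive rounds. Its batch
occupies the first $C_2-1$ of them. In the last one, its local steps are made by
one worker of silo number $k\bmod(m/c)$. They need at most $2(18n+J)\le K'$
queries.

The same silo screens the samples of epoch $k$ during the $T'$ rounds just before
these local steps. This is possible because screening requires only the point
$z_0$. Two epochs of one silo are at least $C_2m/c\ge T'$ rounds apart, so their
screening periods do not overlap. Every screened sample stays in its silo and is
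last queried at most $T'\le T$ rounds after its first query. Thus all queries are
legal, and the call takes at most $T'+C_2Q\le Cs$ rounds.

\emph{The total.} The ball routine makes at most $J^2$ calls of \textsc{Refine}
and computes at most $J^2+1$ scores, in at most $CJ^3s$ rounds.
Algorithm~\ref{alg:outer} has at most $nJ$ steps and is run $J$ times. The final
scores take at most $CJ^2ns$ rounds.
\end{proof}

\begin{theorem}[Upper bound with stored samples]\label{thm:mining}
Let $T\ge1$ and $\alpha mKN\ge1$. Then
\[
 \mathfrak M_d(\alpha,c,T)\le C\log^{17}(emKN)\,HR^2
 \Bigl(\frac1{\kappa_1N^2}+\frac1{\alpha mKN}\Bigr).
\]
\end{theorem}

\begin{proof}
Let $J$ be the smallest odd integer above $1000\log(emKN)$, so that
$\log(e/\alpha)\le J$. Put $A=C_1J^5$ and
$\kappa_0=\min\{\kappa_1,\alpha mK/N\}$. It suffices to attain the risk
$CJ^2A^3HR^2/(\kappa_0N^2)$. If $\kappa_0<4A$, Proposition~\ref{prop:fresh} does
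this.

Otherwise put $n=\lfloor\kappa_0/A\rfloor\ge4$ and $s=\lfloor N/(An)\rfloor\ge1$.
Then $n\ge\kappa_0/(2A)$, $s\ge N/(2An)$ and $Ans\le N$. Since $ns\le N$ and
$1/\alpha\le mK$, we have $J\ge1000\log(ns/\alpha)$. The conditions
\eqref{eq:resources} follow from
\[
 K\ge An,\qquad n^2s\le\kappa_0N\le\alpha mK,\qquad \alpha cKT\ge An,\qquad
 \alpha cKs\ge\frac{\kappa_0^2}{2An}\ge\frac{An}2 .
\]
Proposition~\ref{prop:mining} applies, and $n^3s^2\ge\kappa_0N^2/(8A^3)$.
\end{proof}

\section{Proofs of the main results}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the lower bound, average the bounds of Lemma~\ref{lem:stat} and
Theorem~\ref{thm:lower}. Then use $P\le C\log(emN)$ and
$u+\min\{L_\alpha,v\}\ge\min\{L_\alpha,u+v\}$ for $u,v\ge0$.

For the upper bound, returning $x_0$ has risk at most $L_\alpha R^2/2$. This
settles the case $\alpha mKN<1$. Otherwise, consider the guarantee
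\[
 C\log^{17}(emKN)\,R^2\Bigl(\frac\Lambda{N^2}+\frac H{\alpha mKN}\Bigr).
\]
Proposition~\ref{prop:fresh} attains it with $\Lambda=H$.
Theorem~\ref{thm:ndd} and $\Risk\le F/\alpha$ attain it with
$\Lambda=\min\{L/\alpha,H/(\alpha K)\}$. Both methods are legal for all $c$ and
$T$. For $T\ge1$, Theorem~\ref{thm:mining} attains it with $\Lambda=H/\kappa_1$,
while for $T=0$ we have $\kappa_1=0$. The smallest available value of $\Lambda$
is $\min\{L_\alpha,H/\kappa\}$. The best method can be chosen in advance from the
known parameters.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:three}]
Part~1 is immediate. In Part~2 we have $\alpha KT\ge\sqrt{\alpha KN}$. The entry
$N$ can be dropped from $\kappa_1$, because $N<\sqrt{\alpha KN}$ implies
$\sqrt{\alpha KN}<\alpha K$.

For Part~3, put $\kappa'=\max\{\alpha K,\min\{K,N\}\}\ge\kappa$. Since $T\ge1$
and $(\alpha mKN)^{-1/2}\le1/N+1/(\alpha mK)$, we have
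$1/\kappa\le2/\kappa'+2/(\alpha mK)$. Hence
$\mathsf r(\kappa')\le\mathsf r(\kappa)\le3\,\mathsf r(\kappa')$.

Finally, for $\alpha=1/K$ and $K\ge N$, the three values in the corollary are
$1$, $\sqrt N$ and $N$.
\end{proof}

\end{document}
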